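\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximation Vector Machines in High Dimension:\\
A Vanishing Gap with Polynomially Many Core Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Approximation Vector Machine (AVM) and the quantized kernel least mean square filter keep a kernel model small by giving each update to the nearest stored core point. The known guarantee for AVM needs every instance to be close to its core point, which takes exponentially many cells in dimension $d$. We prove that closeness is unnecessary. Let the inputs be uniform on the sphere, and take $n$ random instances as core points, with $n$ polynomial in $d$. An instance is then almost orthogonal to its core point. Nevertheless, once $n/d^{k}\to\infty$, AVM with the $\ell_2$ loss learns the components of the target up to degree $k$, and it converges to the exact regularized solution after an explicit rescaling of the regularization parameter. We determine its whole learning curve. It is the classical least mean square curve, slowed down by the factor $(d/(2\log n))^{k}$. The model size $d^{k}$ is of optimal order. The slowdown is optimal, including its constant, among learners that observe a residual and one of $n$ cell labels per round. For the logistic and smooth hinge losses, we show that polynomially many cells also remove the gap from the risk bound.
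\end{abstract}

\noindent\textbf{Keywords:} kernel, online learning, core set, vector quantization, high dimension, stochastic gradient descent, learning curve

\section{Introduction}

A kernel learner that reads a stream normally stores one support vector per update. Its memory and prediction time therefore grow without bound, a difficulty known as the \emph{curse of kernelization}. One of the simplest remedies is the Approximation Vector Machine (AVM) of Le, Nguyen, Nguyen and Phung \cite{avm}. It covers the data domain by cells of diameter $\delta$ and keeps one core point in each. The loss derivative is computed at the incoming instance, but the update goes to the core point of its cell. With the $\ell_2$ loss and no regularization, this is the update of the quantized kernel least mean square (QKLMS) filter \cite{qklms}.

The usual justification is that an instance resembles its core point. Le et al.\ \cite[Theorem 5]{avm} bound the gap to the optimal solution by a multiple of the cell diameter in feature space. In high dimension this bound is of little use, since covering the unit sphere of $\R^d$ with $\delta\le1$ already takes $e^{d/8}$ cells. Their experiments suggest that far fewer suffice. On the 123-dimensional \emph{a9a} data, 135 core points give $83.8\%$ accuracy, against $84.9\%$ for an exact solver. Can AVM really learn when the cells are too few to approximate any instance? If so, how many cells does it need, and what does it lose?

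We answer these questions for uniform inputs on the sphere, the standard model for kernel methods in high dimension. The core points are $n$ random instances, with $n$ polynomial in $d$. The inner product of an instance with its nearest core point is then about
\[
\rho=\sqrt{2\log n/d}\;\longrightarrow\;0 ,
\]
so the two are asymptotically as far apart as independent points. For each fixed degree $k\geq 1$ we prove the following.
\begin{itemize}
\item With the $\ell_2$ loss and any $n\gg d^k$, AVM learns the target up to degree $k$. Two scalar recursions describe its error. One round does the work of $\rho^{2k}$ rounds of an unquantized least mean square filter, and no approximation gap remains in the limit (Theorem~\ref{thm:curve} and Corollary~\ref{cor:gap}).
\item With smooth Lipschitz losses, polynomially many cells give the risk bound of exact stochastic gradient descent (SGD), slowed by the same factor and valid for all horizons (Theorem~\ref{thm:smooth}).
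\item A model of size $o(d^k)$ cannot do this. No other choice of $n$ cells, even an adaptive one, and no other use of the residuals can reduce the slowdown (Theorem~\ref{thm:lower}).
\end{itemize}

The mechanism is averaging. AVM computes its residual at the true instance, so without regularization it comes to rest when the residual has mean zero on every cell. We show that the mean of a degree-$j$ harmonic over a cell is close to $\rho^j$ times its value at the core point. The cells thus supply $n$ weak but accurate linear measurements of the residual. There are two difficulties. The measurements must be accurate \emph{relative} to the tiny factor $\rho^j$, uniformly over functions that themselves depend on the cells. In addition, the mean dynamics are not symmetric, and the noise in the low degrees is much larger than the signal in degree $k$.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:sphere} and~\ref{sec:setting} give the background and the setting. Section~\ref{sec:main} states the results, and the appendices contain their proofs.

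\section{Related Work}\label{sec:related}

\emph{Budgeted Online Learning.} Removal, projection and merging keep the number of support vectors bounded \cite{forgetron,projectron,bsgd}. Projection onto a subspace has strong spectral guarantees \cite{pkawv}, but it changes every coefficient in each round. AVM changes only one, apart from a common shrinkage.

\emph{Quantized Updates.} Chen et al.\ \cite{qklms} give a sufficient condition for the mean square convergence of QKLMS. Li and Liao \cite{liliao} use a stored neighbor as a proxy when it is within a small distance of the instance. Sethares \cite{sethares} shows that a nonlinear distortion of the regressor can destabilize a least mean square filter, so convergence cannot be taken for granted. In distributed optimization, vector quantizers are made unbiased by fresh randomness in each round \cite{vqsgd,dostovoq}. Here the codebook is frozen, and it quantizes the input before a nonlinear feature map. The quantization error is therefore a fixed function of the instance, and it need not average out over time.

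\emph{Kernels in High Dimension.} Ghorbani, Mei, Misiakiewicz and Montanari \cite{gmmm,mmm} show that somewhat more than $d^k$ random features, fitted by regression, capture the polynomials of degree $k$. The span of our core points is such a model, so its approximation power is known. Our contribution is to show that the nearest-core update finds the approximation, and to determine how fast. To our knowledge, this is the first guarantee for AVM or QKLMS whose gap vanishes while the quantization error does not.

\emph{Proof Techniques.} We use the level-$j$ inequality \cite{odonnell} and a decoupling similar to that of two-time-scale stochastic approximation \cite{konda}. The lower bound follows the Fisher information method of Barnes, Han and \"Ozg\"ur \cite{barnes}, with Borell's argument \cite{borell} for the tails of Gaussian polynomials.

\section{Kernels on the Sphere}\label{sec:sphere}

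Let $\nu$ be the uniform probability measure on the unit sphere of $\R^d$. For functions, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\nu)$. This space is the orthogonal sum of the spaces $H_j$ of spherical harmonics of degree $j$. The dimensions $N_j$ increase with $j$, and $N_j=(1+o(1))d^j/j!$ for fixed $j$. Write $\Pi_j$ for the projection onto $H_j$ and $g_j=\Pi_jg$. Subscripts such as $\le k$ and $>k$ denote sums over those degrees. The reproducing kernel of $H_j$ is $Z_j(x,x')=N_jQ_j(x\cdot x')$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. In particular $\norm{Z_j(x,\cdot)}^2=N_j$.

Fix $k\ge1$ and a kernel $K(x,x')=\sum_m b_m(x\cdot x')^m$ whose coefficients do not depend on $d$, with $b_m\ge0$, $\sum_mb_m=1$ and $b_0,\dots,b_k>0$. The Gaussian kernel $\exp(-\gamma|x-x'|^2)$ is an example. Then
\[
K=\sum_j\mu_jZ_j,\qquad \kappa_j:=\mu_jN_j\ge0,\qquad \sum_j\kappa_j=1,
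\]
and $\kappa_j\ge b_j-o(1)$ for fixed $j$. Hence $\mu_j\le1/N_j$ for all $j$, and $\mu_j\asymp d^{-j}$ for $j\le k$. The feature map is $\Phi(x)=K(x,\cdot)$. The norm of the feature space is given by $\norm{g}_K^2=\sum_j\norm{g_j}^2/\mu_j$.

We use the Efron--Stein, bounded differences, Sudakov and Gaussian isoperimetric inequalities in their standard forms \cite{blm}, together with the following two results.
\begin{itemize}
\item[(H)] \emph{Hypercontractivity} \cite{beckner}. For $g\in H_j$ and $p\ge2$, $\norm{g}_{L^p}\le(p-1)^{j/2}\norm g$.
\item[(C)] \emph{Sample covariance} \cite{tikhomirov}. Let $X\in\R^N$ satisfy $\E XX^\top=I$, $|X|^2=N$ and $\E(a\cdot X)^6\le B$ for all unit vectors $a$. For $n\ge2N$ independent copies, $\norm{\frac1n\sum_iX_iX_i^\top-I}\le C_B\sqrt{N/n}$ with probability at least $1-1/N$. (The centering assumed in \cite{tikhomirov} is supplied by a random sign.)
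\end{itemize}

\section{Problem Setting}\label{sec:setting}

The examples $(x_t,y_t)$ are independent copies of $(x,y)$ with $x\sim\nu$. The law of $y$ given $x$ is arbitrary and may depend on $d$. For a loss $l$, the risk and the regularized objective are
\[
\cL(w)=\E\,l(w(x),y),\qquad F_\lambda(w)=\tfrac\lambda2\norm w_K^2+\cL(w).
\]
We study AVM with a coverage built in advance and with the approximation always switched on.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (AVM with a random coverage)
\begin{enumerate}
\item Take $n$ initial instances $c_1,\dots,c_n\sim\nu$ as core points. Let $q(x)$ be the core point nearest to $x$, and let $P_i=\{x:q(x)=c_i\}$. Set $w_1=0$.
\item For $t=1,2,\dots$, receive a fresh example $(x_t,y_t)$ and set
\[
w_{t+1}=(1-\eta_t\lambda)\,w_t-\eta_t\,l'(w_t(x_t),y_t)\,\Phi(q(x_t)).
\]
\end{enumerate}}}
\medskip

Unless stated otherwise,
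\begin{equation}\label{eq:regime}
d\to\infty,\qquad n/d^k\to\infty,\qquad n\le d^{O(1)}.
\end{equation}
Constants $C$ may depend on $k$, the kernel, the exponent in \eqref{eq:regime} and any parameter declared fixed. They never depend on $d$ or $t$. Define
\[
\tau_j=\E\,Q_j(x\cdot q(x)),\qquad \tau=\tau_k,\qquad h=\tau^2/N_k,
\]
where the expectation is over both $x$ and the core points.

\begin{rem}
Choose $\delta$ so that a ball of radius $\delta/2$ around a core point has measure $(b\log n)/n$, with $b$ fixed. A new instance misses all these balls with probability at most $n^{-b}$. So the on-the-fly construction of \cite[Algorithm 3]{avm}, seeded with our core points, agrees with Algorithm~1 for $o(n^b)$ rounds with probability tending to one. Here $\delta/2\to\sqrt2$.
\end{rem}

\section{Approximation Vector Machines in High Dimension}\label{sec:main}

\subsection{Geometry of the Random Coverage}

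Give $\R^n$ the norm $\norm a_n^2=\frac1n\sum_ia_i^2$.

\begin{defn}[cell averages and core values]
For a function $g$, define $Rg,Sg\in\R^n$ by
\[
(Rg)_i=n\int_{P_i}g\,d\nu,\qquad (Sg)_i=g(c_i).
\]
\end{defn}

The next theorem takes over the role that the cell diameter plays in \cite{avm}.

\begin{thm}\label{thm:cells}
For every fixed $j\ge0$ we have $\tau_j=(1+o(1))\rho^j$ and, in Hilbert--Schmidt norm,
\[
\E\,\norm{(R-\tau_jS)\Pi_j}_\HS^2\le C\rho^{2j}N_j/n .
\]
\end{thm}

Thus, when $n\gg N_j$, we have $Rg=\tau_jSg+o(\tau_j)\norm g$ for all $g\in H_j$ at once. The theorem also identifies the natural number of rounds,
\[
\frac1h=(1+o(1))\frac{d^{2k}}{k!\,(2\log n)^k}.
\]

\subsection{Analysis for the $\ell_2$ Loss}

Let $l(u,y)=\frac12(u-y)^2$, and assume $\E y^2\le C$. Put $f(x)=\E[y\mid x]$ and $\sigma^2=\E(y-f(x))^2$. We do not use the projection onto a ball that \cite{avm} adds for this loss. Write the parameters as
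\[
\lambda=\tau\lambda_0,\qquad\lambda_0=\beta\mu_k,\qquad \eta_t=\theta_t\tau/\kappa_k,\qquad 0\le\theta_t\le\bar\theta,
\]
where $\beta\ge0$ and $\bar\theta$ are fixed and the $\theta_t$ are deterministic. Let $a_t=h\sum_{s<t}\theta_s$. Define $m_1=u_1=0$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
m_{t+1}&=m_t+\theta_th\,\bigl(1-(1+\beta)m_t\bigr),\\
u_{t+1}&=u_t-2(1+\beta)\theta_th\,u_t+\theta_t^2h\,(e_t+\sigma^2),\\
e_t&=(1-m_t)^2\norm{f_k}^2+u_t+\norm{f_{>k}}^2 .
\end{aligned}
\end{equation}

\begin{thm}\label{thm:curve}
Fix $0<\underline a<\bar a$. With probability $1-o(1)$ over the core points, the expectations over the stream satisfy
\[
\E\norm{w_t-f}^2=e_t+o(1),\qquad
\E\norm{w_t-f_{<k}-m_tf_k}^2=u_t+o(1),
\]
uniformly over
\begin{itemize}
\item[i)] all $t$ with $\underline a\le a_t\le\bar a$;
\item[ii)] all $t$ with $a_t\ge\underline a$, provided that $\beta>0$ and $\bar\theta<2(1+\beta)$.
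\end{itemize}
\end{thm}

Part ii) has no upper limit on the horizon. It applies to the usual step size $1/(\lambda t)$, shifted in time.

\begin{cor}\label{cor:gap}
Let $\beta>0$, and let $w^*$ minimize $F_{\lambda_0}$ over the whole feature space. Run Algorithm~1 with $\lambda=\tau\lambda_0$ and $\eta_t=1/(\lambda(t+t_0))$, where $t_0=1/(\beta h)$. If $Th\to\infty$, then with probability $1-o(1)$ over the core points,
\[
\sup_{t\ge T}\ \E\norm{w_t-w^*}^2=o(1).
\]
\end{cor}

\begin{rem}
The coverage therefore has two effects in the limit. It multiplies the effective regularization by $\rho^{-k}$, and it slows learning. The first effect is undone by the choice of $\lambda$. As $\beta\to0$, the limiting error approaches $\norm{f_{>k}}^2$, the error of the best polynomial of degree $k$.
\end{rem}

\begin{rem}[QKLMS]
Take $\lambda=0$ and a fixed $\theta_t=\theta\in(0,\infty)\setminus\{2\}$. Then \eqref{eq:rec} is an Euler scheme for a linear differential equation. At round $t=\lceil s/h\rceil$, with $s>0$ fixed, it gives
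\[
\E\norm{w_t-f}^2=\norm{f_{>k}}^2+r_\infty+\bigl(\norm{f_k}^2-r_\infty\bigr)e^{-\theta(2-\theta)s}+o(1),
\qquad r_\infty=\frac{\theta(\sigma^2+\norm{f_{>k}}^2)}{2-\theta}.
\]
This is the classical curve of a least mean square filter with $N_k$ white features \cite{sayed}, except that $s=\tau^2t/N_k$ replaces $s=t/N_k$. The curve turns from decay to exponential growth at the step size $2\tau/\kappa_k$.
\end{rem}

\subsection{Analysis for Smooth Loss Functions}

Now let $l(\cdot,y)$ be nonnegative and convex, with $\cL(0)<\infty$. Assume that $|l'|\le1$ and that $l'(\cdot,y)$ has a fixed Lipschitz constant. The logistic and smooth hinge losses qualify. We use the step size and the averaged output of \cite{avm}.

\begin{thm}\label{thm:smooth}
Let $d^{11k}\le n\le d^{O(1)}$. Fix $\beta>0$ and put $\lambda_0=\beta\mu_k$. Run Algorithm~1 with $\lambda=\tau\lambda_0$ and $\eta_t=1/(\lambda t)$, and let $\bar w_T=\frac1T\sum_{t\le T}w_t$. With probability $1-o(1)$ over the core points, for all $T\ge1$,
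\[
\E\,\cL(\bar w_T)\le\min_wF_{\lambda_0}(w)+\frac{3(\log T+1)}{\lambda_0\,\tau^2\,T}+o(1).
\]
The last term does not depend on $T$.
\end{thm}

\begin{rem}
Exact SGD satisfies this bound without the factor $\tau^2$. The term $o(1)$ replaces the diameter term of \cite{avm}, although the diameter stays bounded away from zero. We do not expect the exponent $11k$ to be sharp.
\end{rem}

\subsection{Lower Bounds on Model Size and Sample Size}

The bound on the model size is a standard dimension count (cf.\ \cite{gmmm,kamath}). Let $V$ be any space of dimension $n$ chosen without seeing the labels, and let $f$ be uniform on the unit sphere of $H_k$. The projection $\Pi_V$ satisfies
\[
\E\norm{\Pi_Vf}^2=\operatorname{tr}(\Pi_k\Pi_V)/N_k\le n/N_k .
\]
So if $n=o(d^k)$, no choice of coefficients captures a constant fraction of a typical target of degree $k$.

The slowdown is also unavoidable, in a class of methods much wider than AVM.

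\begin{defn}[$n$-cell learner]
Before round $t$, an \emph{$n$-cell learner} chooses a predictor $w_t\in L^2(\nu)$ and a measurable partition of the sphere into $n$ cells. Both may depend arbitrarily on its past observations and on private randomness. It then observes only the index of the cell containing $x_t$ and the residual $y_t-w_t(x_t)$. After $T$ rounds it outputs a function $\hat f$.
\end{defn}

\begin{thm}\label{thm:lower}
Fix $\sigma,s>0$. Let $y=f(x)+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $x$ and $f$ lies in the unit ball of $H_k$. Let $T=\lceil s/h\rceil$.
\begin{itemize}
\item[i)] Every $n$-cell learner with $\sup_{f}\max_{t\le T}\E\norm{w_t}^2=O(1)$ satisfies
\[
\sup_f\E\norm{\hat f-f}^2\ge\frac{\sigma^2}{s+\pi^2\sigma^2}-o(1).
\]
\item[ii)] With probability $1-o(1)$ over the core points, Algorithm~1 with the $\ell_2$ loss, $\lambda=0$ and $\theta_t=1/(1+th)$ is such a learner. It satisfies $\sup_f\E\norm{w_T-f}^2\le r(s)+o(1)$, where $r(s)\sim\sigma^2/s$ as $s\to\infty$.
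\end{itemize}
\end{thm}

The two bounds have the same leading constant as $s\to\infty$. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Result & Cells & Scale of the number of rounds\\
\hline
Diameter bound \cite{avm} & $e^{\Omega(d)}$ & --\\
$\ell_2$ loss (Theorem~\ref{thm:curve}) & any $n\gg d^k$ & $d^{2k}/(\log n)^k$\\
Smooth losses (Theorem~\ref{thm:smooth}) & $d^{11k}$ & $d^{2k}/(\log n)^{k-1}$\\
Lower bounds, $\ell_2$ loss & $\Omega(d^k)$ & $\Omega(d^{2k}/(\log n)^k)$\\
\hline
\end{tabular}
\caption{Resources for learning up to degree $k$ on the sphere with a small gap.}\label{tab}
\end{table}

\section{Conclusion}

AVM does not need its core points to approximate the instances. On the high-dimensional sphere it reaches the exact least squares solution with a model of essentially minimal size. The price is a longer stream, of length about $d^{2k}$ where exact SGD needs about $d^k$, and every $n$-cell learner with bounded predictors pays it.

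The results are asymptotic, and they assume uniform inputs and independent core points. They do not cover the unseeded greedy coverage or the nonsmooth losses. The optimal model size for smooth losses other than $\ell_2$ also remains open.

\appendix

\section{Proofs Regarding the Random Coverage}

Fix a constant $j_0>k$ such that $N_{j_0+1}\ge n^4$ for large $d$, and put $p=\log n$. For a measurable set $B$ and a unit vector $g\in H_j$, H\"older's inequality and (H) give $\ip{1_B}g\le\nu(B)^{1-1/p}p^{j/2}$. Hence
\begin{equation}\label{eq:level}
\norm{\Pi_j1_B}^2\le p^j\,\nu(B)^{2-2/p}.
\end{equation}
The first lemma says that when a core point is deleted, its cell is shared almost evenly among all the others.

\begin{lem}\label{lem:pair}
Let $B$ be the set of points whose nearest core point is $c_2$ and whose second nearest is $c_1$. Then $\E\,\nu(B)^2\le Cn^{-4}$.
\end{lem}

\begin{proof}
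Let $\chi(x,c)=\nu\{c':x\cdot c'\ge x\cdot c\}$, which is a function of $x\cdot c$. Draw $x,x'\sim\nu$ independently. Let $M$ be the largest of the four numbers $\chi(x,c_i)$, $\chi(x',c_i)$ with $i=1,2$. If $x,x'\in B$, then $c_3,\dots,c_n$ all avoid a cap of measure $M$. Therefore
\[
\E\,\nu(B)^2=\PP(x,x'\in B)\le\E(1-M)^{n-2}=\int_0^1(n-2)(1-s)^{n-3}\,\PP(M\le s)\,ds .
\]
The probability $\PP(M\le s)$ is the trace of the fourth power of the integral operator with kernel $1\{\chi\le s\}$. This operator acts on $H_j$ as a scalar whose square is $\norm{\Pi_j1_\Gamma}^2/N_j$, where $\Gamma$ is a cap of measure $s$. Use \eqref{eq:level} for $j\le j_0$, and $\sum_j\norm{\Pi_j1_\Gamma}^2\le1$ for the other degrees. For large $d$ this gives
\[
\PP(M\le s)=\sum_j\frac{\norm{\Pi_j1_\Gamma}^4}{N_j}
\le s^{4-4/p}\sum_{j\le j_0}\frac{p^{2j}}{N_j}+\frac1{N_{j_0+1}}
\le2s^{4-4/p}+n^{-4}.
\]
The density $(n-2)(1-s)^{n-3}$ has fourth moment at most $Cn^{-4}$. By Jensen's inequality the integral is at most $2(Cn^{-4})^{1-1/p}+n^{-4}$. Since $n^{1/p}=e$, the lemma follows.
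\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
For $c\sim\nu$, the variable $x\cdot c$ has density proportional to $(1-u^2)^{(d-3)/2}$. It follows that $\PP(x\cdot c\ge u)\le e^{-du^2/2}$ for $u\ge0$. It also follows that $\PP(x\cdot c\ge(1-\epsilon)\rho)\ge n^{-1+\epsilon}$ for fixed $\epsilon\in(0,1)$ and large $d$. Thus $M=\max_ix\cdot c_i$ satisfies
\[
\PP(M\ge u\rho)\le n^{1-u^2},\qquad \PP(M<(1-\epsilon)\rho)\le\exp(-n^\epsilon).
\]
As $|M|\le1$, we conclude that $M/\rho\to1$ in every moment. We have $Q_j(u)=(1+O(1/d))u^j+\sum_{1\le i\le j/2}O(d^{-i})u^{j-2i}$ and $1/d=o(\rho^2)$. Hence $\tau_j=\E Q_j(M)=(1+o(1))\rho^j$.

Put $Y_i=n\Pi_j1_{P_i}$, so that $(Rg)_i=\ip{Y_i}g$ for $g\in H_j$. The function $\E[Y_1\mid c_1]\in H_j$ is invariant under the rotations that fix $c_1$, so it is a multiple of $Z_j(c_1,\cdot)$. By symmetry, its value at $c_1$ is $n\,\E\int_{P_1}Z_j(x,c_1)\,d\nu(x)=N_j\tau_j$. Hence $\E[Y_1\mid c_1]=\tau_jZ_j(c_1,\cdot)$, and
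\[
\E\norm{(R-\tau_jS)\Pi_j}_\HS^2=\E\norm{Y_1-\E[Y_1\mid c_1]}^2 .
\]
Deleting $c_2$ enlarges $P_1$ by exactly the set $B$ of Lemma~\ref{lem:pair}. Apply the Efron--Stein inequality in $c_2,\dots,c_n$, then \eqref{eq:level} and Jensen's inequality. The right side is at most
\[
n\cdot n^2\,\E\norm{\Pi_j1_B}^2\le n^3p^j\bigl(\E\,\nu(B)^2\bigr)^{1-1/p}\le Cp^j/n .
\]
Finally, $p^j\le C\rho^{2j}N_j$.
\end{proof}

Let $D$ and $\Lambda$ be the operators on $H_{\le k}$ that multiply $H_j$ by $\tau_j$ and by $\mu_j$, respectively. Let $S_0$ be the restriction of $S$ to $H_{\le k}$, and let $R_0=RD^{-1}$ on $H_{\le k}$. For large $d$ we have $1=\tau_0>\dots>\tau_k>0$.

\begin{lem}\label{lem:good}
Let $\norm f\le C$. There is a deterministic $\epsilon\to0$ such that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[i)] $\norm{S_0^*S_0-I}\le\epsilon$ and $\norm{R_0-S_0}\le\epsilon$.
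\item[ii)] For every $g=g_{>k}$ in the feature space, each of $\norm g$, $\norm{Sg}_n$ and $\norm{Rg}_n/\tau$ is at most $\epsilon\norm g_K/\sqrt{N_k}$.
\item[iii)] $\norm{Rf_{>k}}_n\le\epsilon\tau$.
\end{itemize}
\end{lem}

\begin{proof}
It suffices to show that each of the corresponding ratios tends to zero in probability.

i) Apply (C) to the random vector $Z_{\le k}(c,\cdot)\in H_{\le k}$, whose sixth moments are bounded by (H). This gives the first claim. The second follows from Theorem~\ref{thm:cells}, Markov's inequality and $N_k/n\to0$.

ii) The bound on $\norm g$ holds because $\mu_j\le1/N_{k+1}$ for $j>k$. For $k<j\le j_0$, apply (C) to $Z_j(c,\cdot)$ after adding $2N_j$ auxiliary points. Adding points only increases $\sum_iX_iX_i^\top$, so $\norm{S\Pi_j}^2=O_\PP(1+N_j/n)$. Theorem~\ref{thm:cells} then gives $\norm{R\Pi_j}^2=O_\PP(\rho^{2j}(1+N_j/n))$. These bounds handle the components $g_j$, because $\norm{g_j}^2\le\norm g_K^2/N_j$ and $1/N_j+1/n=o(1/N_k)$.

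It remains to treat $g_{>j_0}$. On $L^2(\nu)$ we have $\norm R_\HS^2=n\sum_i\nu(P_i)=n$. Hence $\norm{Rg_{>j_0}}_n^2\le n^{-3}\norm g_K^2$, and $n^{-3}=o(\tau^2/N_k)$. The Gram matrix of the kernel $\sum_{j>j_0}\mu_jZ_j$ at the core points has diagonal entries at most $1$. Its other entries have second moment $\sum_{j>j_0}\mu_j^2N_j\le n^{-4}$. So its norm is at most $2$ with probability $1-o(1)$, and then $\norm{Sg_{>j_0}}_n^2\le2\norm g_K^2/n$.

iii) The operator $\E R^*R$ commutes with rotations. It therefore acts on $H_j$ as the scalar $\E\norm{R\Pi_j}_\HS^2/N_j$. For $j\le j_0$ this is at most $C\rho^{2j}$, by Theorem~\ref{thm:cells} and $\norm{S\Pi_j}_\HS^2=N_j$. For $j>j_0$ it is at most $n^{-3}$. Thus $\E\norm{Rf_{>k}}_n^2=o(\tau^2)$.
\end{proof}

\section{Proofs Regarding Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Fix core points that satisfy Lemma~\ref{lem:good}. Every $o(\cdot)$ below is uniform in $t$, in the horizon and in the realization of the stream. Let $r_t=y_t-w_t(x_t)$, and let $\E_t$ denote expectation given the first $t-1$ examples. Note that $\eta_t\lambda=\beta\theta_th$.

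\emph{Step 1: a triangular change of coordinates.}
Define $Aa=\frac1n\sum_ia_i\Phi(c_i)_{>k}$ for $a\in\R^n$. This is the adjoint of $S$ on the part of the feature space of degree above $k$. So $\norm{Aa}_K\le\epsilon\norm a_n/\sqrt{N_k}$. For every $g\in L^2(\nu)$,
\begin{equation}\label{eq:drift}
\int g(x)Z_{\le k}(q(x),\cdot)\,d\nu(x)=S_0^*Rg,\qquad
\int g(x)\Phi(q(x))_{>k}\,d\nu(x)=ARg .
\end{equation}
The operator $G=S_0^*R_0$ on $H_0\oplus\dots\oplus H_k$ is $I+o(1)$ in norm. By $k$ steps of block Gaussian elimination, $G=LU$, where $L$ is block lower triangular, $U$ is block upper triangular, and both are $I+o(1)$. Set
\[
z_t=\Lambda L^{-1}\Lambda^{-1}(w_t)_{\le k},\qquad
v_t=N_k^{-1/2}\bigl[(w_t)_{>k}-AR_0G^{-1}\Lambda^{-1}(w_t)_{\le k}\bigr],
\]
and $W_t=1+\norm{z_t}^2+\norm{v_t}_K^2$.

Conjugation by $\Lambda$ multiplies the block $(j,i)$ by $\mu_j/\mu_i$, which is bounded for $j\ge i$. Hence $\Lambda L^{-1}\Lambda^{-1}=I+o(1)$. Since $\norm{\Lambda^{-1}}\le CN_k$, we also have $\norm{(w_t)_{>k}}_K\le C\sqrt{N_kW_t}$. Lemma~\ref{lem:good} now gives
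\begin{equation}\label{eq:close}
\norm{w_t-z_t}=o(1)\sqrt{W_t},\qquad
\norm{R(f-w_t)_{>k}}_n=o(\tau)\sqrt{W_t}.
\end{equation}

\emph{Step 2: one round in the new coordinates.}
Write $z_{t,j}=\Pi_jz_t$. Since $\Phi(c)_{\le k}=\Lambda Z_{\le k}(c,\cdot)$, the update becomes
\[
z_{t+1,j}=(1-\beta\theta_th)z_{t,j}+\eta_tr_t\zeta_j(q(x_t)),\qquad
v_{t+1}=(1-\beta\theta_th)v_t+\eta_tr_t\zeta(q(x_t)),
\]
where
\[
\zeta_j(c)=\mu_j\Pi_jL^{-1}Z_{\le k}(c,\cdot),\qquad
\zeta(c)=N_k^{-1/2}\bigl[\Phi(c)_{>k}-AR_0G^{-1}Z_{\le k}(c,\cdot)\bigr].
\]
For $j\le k$, put $h_j=\tau\mu_j\tau_j/\kappa_k$ and $\omega_j=\tau\kappa_j/(\tau_j\kappa_k)$. Then $h_k=h$, $\omega_k=1$, and every $h_j$ tends to zero. For $j<k$ we have $h=o(h_j)$ and $\omega_j=o(1)$.

The operator $\Pi_jL^{-1}$ involves only the degrees $i\le j$. Therefore $\norm{\zeta_j(c)}^2=(1+o(1))\mu_j^2N_j$ for every $c$. Also $\norm{\zeta(c)}_K\le2N_k^{-1/2}$. Consequently
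\begin{equation}\label{eq:noise}
\eta_t^2\norm{\zeta_j(c)}^2=(1+o(1))\,\theta_t^2h_j\omega_j,\qquad
\eta_t^2\norm{\zeta(c)}_K^2\le C\theta_t^2h .
\end{equation}

We turn to the conditional means. By \eqref{eq:drift} and $L^{-1}G=U$,
\[
\E_t[r_t\zeta_j(q(x_t))]=\mu_j\Pi_j\bigl[UD(f-w_t)_{\le k}+L^{-1}S_0^*R(f-w_t)_{>k}\bigr].
\]
The operator $\Pi_jU$ involves only the degrees $i\ge j$, for which $\tau_i\le\tau_j$. Hence $\Pi_jUD=\tau_j(\Pi_j+o(1))$. This is the purpose of the elimination: the larger factors $\tau_i$ with $i<j$ have disappeared. Together with \eqref{eq:close}, it yields
\begin{equation}\label{eq:mean}
\E_t[\eta_tr_t\zeta_j(q(x_t))]=\theta_th_j\,(f_j-z_{t,j}+\psi_{t,j}),\qquad \norm{\psi_{t,j}}=o(1)\sqrt{W_t}.
\end{equation}
Similarly, $\E_t[r_t\zeta(q(x_t))]=N_k^{-1/2}A(I-R_0G^{-1}S_0^*)R(f-w_t)$. The operator $I-R_0G^{-1}S_0^*$ is bounded and vanishes on the range of $R_0$, so only $(f-w_t)_{>k}$ contributes. By \eqref{eq:close},
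\begin{equation}\label{eq:meanv}
\norm{\E_t[\eta_tr_t\zeta(q(x_t))]}_K=o(\theta_th)\sqrt{W_t}.
\end{equation}

\emph{Step 3: second moments.}
Fix a finite horizon $T$, with $a_T\le\bar a$ in case i), and let $\overline W=\max_{t\le T}\E W_t<\infty$. Define
\[
\mathcal E_t=\E\norm{w_t-f}^2,\qquad X_t=z_{t,k}-m_tf_k,\qquad B_{t,j}=\E\norm{z_{t,j}-f_j}^2\quad(j<k).
\]
We have $0\le m_t\le1$ and $\E r_t^2=\mathcal E_t+\sigma^2\le C\overline W$. By \eqref{eq:rec} and \eqref{eq:mean},
\begin{equation}\label{eq:X}
\E_tX_{t+1}=(1-(1+\beta)\theta_th)X_t+\theta_th\,\psi_{t,k}.
\end{equation}
Expanding the squares and using \eqref{eq:noise}--\eqref{eq:X}, we obtain
\begin{align}
B_{t+1,j}&\le(1-2\theta_th_j)B_{t,j}+\theta_th_j\,o(\overline W),\label{eq:B}\\
\E\norm{X_{t+1}}^2&=(1-2(1+\beta)\theta_th)\,\E\norm{X_t}^2+\theta_t^2h(\mathcal E_t+\sigma^2)+\theta_th\,o(\overline W),\label{eq:U}\\
\E\norm{v_{t+1}}_K^2&\le(1-\beta\theta_th)\,\E\norm{v_t}_K^2+C\theta_th(\mathcal E_t+\sigma^2)+\theta_th\,o(\overline W).\label{eq:V}
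\end{align}
In \eqref{eq:B}, the error term absorbs the regularization because $h=o(h_j)$, and the noise because $\omega_j=o(1)$.

We use the following elementary fact, which is proved by unrolling the recursion. Suppose that $p_1=0$ and
\[
0\le p_{t+1}\le(1-c\theta_th)p_t+\theta_thM+\delta_t,
\]
with $c$ fixed and $M,\delta_t\ge0$. If $c>0$ or $a_T\le\bar a$, then $p_t\le C(M+\sum_s\delta_s)$ for all $t\le T$.

By \eqref{eq:B},
\begin{equation}\label{eq:fast}
B_{t,j}\le\norm{f_j}^2\exp(-2a_th_j/h)+o(\overline W).
\end{equation}
By \eqref{eq:X} and the fact above, $\norm{\E X_t}=o(\overline W)$. With \eqref{eq:close}, this gives
\begin{equation}\label{eq:risk}
\mathcal E_t=e_t+\bigl(\E\norm{X_t}^2-u_t\bigr)+\sum_{j<k}B_{t,j}+o(\overline W).
\end{equation}
Insert \eqref{eq:risk} into \eqref{eq:U} and subtract the recursion for $u_t$. The fact then applies to $p_t=|\E\norm{X_t}^2-u_t|$, with
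\[
c=2(1+\beta)-\bar\theta,\qquad M=o(\overline W),\qquad \delta_t=C\theta_th\sum_{j<k}\exp(-2a_th_j/h).
\]
Comparison with an integral gives $\sum_t\delta_t\le C\sum_{j<k}h/h_j=o(1)$. Hence $\E\norm{X_t}^2=u_t+o(\overline W)$.

The same fact shows that $u_t\le C$. So $\mathcal E_t$ and $\E\norm{z_t}^2$ are at most $C+o(\overline W)$. By \eqref{eq:V} and the fact with $c=\beta$, so is $\E\norm{v_t}_K^2$. Thus $\overline W\le C+o(\overline W)$, and $\overline W$ is bounded independently of $T$. Finally, when $a_t\ge\underline a$, inequality \eqref{eq:fast} gives $B_{t,j}=o(1)$. The first claim now follows from \eqref{eq:risk}, and the second from \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Here $\theta_t=t_0/(t+t_0)\le1$, so part ii) of Theorem~\ref{thm:curve} applies. We have $a_t=\beta^{-1}\log(1+t/t_0)+o(1)$. When $t/t_0\to\infty$, it follows that $m_t\to1/(1+\beta)$.

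Since $u_t$ is bounded, $u_{t+1}\le(1-\theta_th)u_t+C\theta_t^2h$. Unrolling from $t_1=\lceil\sqrt{tt_0}\rceil$ gives $u_t\le Ce^{-(a_t-a_{t_1})}+C\theta_{t_1}\to0$. It remains to note that, in $L^2(\nu)$,
\[
w^*=\sum_j\frac{\mu_j}{\mu_j+\lambda_0}f_j=f_{<k}+\frac{f_k}{1+\beta}+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $l'_t=l'(w_t(x_t),y_t)$. Then
\begin{equation}\label{eq:sum}
w_{t+1}=-\frac1{\lambda t}\sum_{s\le t}l'_s\,\Phi(q(x_s)),
\end{equation}
so $\norm{w_t}_K\le1/\lambda$. Let $\alpha_w(x)=\E[l'(w(x),y)\mid x]$ and $\mathcal D(w)=\int\alpha_w(x)\Phi(q(x))\,d\nu(x)$. By rotation invariance, the mean of $Z_j(q(x),\cdot)$ over the core points is $\tau_jZ_j(x,\cdot)$. For fixed $w$, the mean of $\mathcal D(w)$ is therefore $\overline{\mathcal D}(w)=\sum_j\mu_j\tau_j\Pi_j\alpha_w$. Put
\[
\Delta=\sup_{\norm w_K\le1/\lambda}\norm{\mathcal D(w)-\overline{\mathcal D}(w)}_K .
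\]

\emph{Step 1: $\Delta=o(\lambda\tau)$ with probability $1-o(1)$.}
Place a cap of measure $s=3(\log n)/n$ around each core point. The uncovered set has expected measure at most $n^{-3}$. So, with probability $1-o(1)$, omitting it from the integral changes $\mathcal D(w)$ and its mean by at most $n^{-2}$, for all $w$.

Replacing one core point changes the truncated integrand only on two caps. It thus changes the integral by at most $4s$ in norm. For fixed $w$ and $u\ge1$, the Efron--Stein and bounded differences inequalities show that the truncated integral is within $Cs\sqrt{nu}$ of its mean, with probability at least $1-e^{-u}$.

In $L^2(\nu)$, the ball $\{\norm w_K\le1/\lambda\}$ is an ellipsoid whose squared semi-axes sum to $\lambda^{-2}$. By Sudakov's inequality it has an $\epsilon$-net of logarithmic size at most $C(\lambda\epsilon)^{-2}$. Moreover, $\norm{\alpha_w-\alpha_{w'}}\le C\norm{w-w'}$. A union bound gives, with probability $1-o(1)$,
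\[
\Delta\le C\epsilon+\frac{C\log n}{\sqrt n}\Bigl(\frac1{\lambda\epsilon}+\sqrt{\log n}\Bigr).
\]
Take $\epsilon=(\log n)^{1/2}\lambda^{-1/2}n^{-1/4}$. Since $\lambda\asymp\tau d^{-k}$ and $n\ge d^{11k}$,
\[
\Delta/(\lambda\tau)\le C\,d^{11k/4}n^{-1/4}(\log n)^{1/2-5k/4}\to0 .
\]

\emph{Step 2: the low degrees.}
On $H_{\le k}$, define $\ip g{g'}_\circ=\sum_{j\le k}\ip{g_j}{g_j'}/(\mu_j\tau_j)$. For $g\in H_{\le k}$,
\[
\norm g_\circ^2\le\norm g_K^2/\tau,\qquad \ip{\overline{\mathcal D}(w)_{\le k}}g_\circ=\ip{\alpha_w}g .
\]
Let $w^*$ minimize $F_{\lambda_0}$, and put $g^*=w^*_{\le k}$. The optimality condition gives $\norm{g^*}_K\le1/\lambda_0\le1/\lambda$.

The functions $g_t=(w_t)_{\le k}$ satisfy $g_{t+1}=g_t-\eta_t\gamma_t$, where $\gamma_t=\lambda g_t+l'_t\Phi(q(x_t))_{\le k}$ and $\norm{\gamma_t}_\circ^2\le4/\tau$. Expanding $\norm{g_{t+1}-g^*}_\circ^2$ and telescoping,
\[
\sum_{t\le T}\Bigl[\ip{\gamma_t}{g_t-g^*}_\circ-\frac\lambda2\norm{g_t-g^*}_\circ^2\Bigr]\le\frac{2(\log T+1)}{\lambda\tau}.
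\]
The conditional expectation of the $t$-th term is at least
\[
\ip{\alpha_{w_t}}{g_t-g^*}-\frac\lambda2\norm{g^*}_\circ^2-\frac{2\Delta}{\lambda\tau}.
\]
By convexity and $|\alpha_{w_t}|\le1$, we have $\ip{\alpha_{w_t}}{g_t-g^*}\ge\cL(w_t)-\cL(g^*)-\norm{(w_t)_{>k}}$. Also $\lambda\norm{g^*}_\circ^2\le\lambda_0\norm{g^*}_K^2$. Hence
\begin{equation}\label{eq:oracle}
\E\cL(\bar w_T)\le F_{\lambda_0}(g^*)+\frac{2(\log T+1)}{\lambda\tau T}+\frac1T\sum_{t\le T}\E\norm{(w_t)_{>k}}+o(1).
\end{equation}

\emph{Step 3: the high degrees.}
Since the loss is $1$-Lipschitz,
\[
F_{\lambda_0}(g^*)-F_{\lambda_0}(w^*)\le\frac{\norm{w^*_{>k}}_K}{\sqrt{N_{k+1}}}-\frac{\lambda_0}2\norm{w^*_{>k}}_K^2\le\frac1{2\lambda_0N_{k+1}}=o(1).
\]
Split the sum in \eqref{eq:sum} into its conditional means and a martingale. Using $\norm{\Phi(c)_{>k}}^2\le1/N_{k+1}$, we get
\[
\E\norm{(w_{t+1})_{>k}}\le\frac1\lambda\Bigl(\sup_{j>k}\mu_j|\tau_j|+\Delta+\frac1{\sqrt{tN_{k+1}}}\Bigr).
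\]
The supremum is $o(\lambda)$, by Theorem~\ref{thm:cells} for $j\le j_0$ and by $\mu_j|\tau_j|\le n^{-4}$ for $j>j_0$. Averaged over $t$, the last term contributes at most
\[
\frac2{\lambda\sqrt{TN_{k+1}}}\le\frac1{\lambda\tau T}+\frac1{\lambda_0N_{k+1}}.
\]
Substituting into \eqref{eq:oracle} and using $\lambda\tau=\lambda_0\tau^2$ completes the proof.
\end{proof}

\section{Proofs Regarding the Lower Bound}

The bound (H) loses a constant factor here, so we use a sharper estimate.

\begin{lem}\label{lem:tail}
Let $d$ be large, and let $g\in H_k$ have unit norm. If $x$ has density at most $M$ with respect to $\nu$, then
\[
\E\,g(x)^2\le\bigl(\sqrt{2\log M}+C\bigr)^{2k}/k! .
\]
\end{lem}

\begin{proof}
Extend $g$ to a homogeneous harmonic polynomial. Let $Y$ be standard Gaussian in $\R^d$, and put $\tilde g=g/b$ with $b^2=\E|Y|^{2k}\le(d+2k)^k$. Then $\tilde g$ is a unit vector of the $k$-th Wiener chaos, so $\E\norm{\nabla^i\tilde g(Y)}_\HS^2=k!/(k-i)!$ for $0\le i\le k$. In particular, the constant tensor $\nabla^k\tilde g$ has norm $\sqrt{k!}$.

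By Markov's inequality, the derivatives of order $0,\dots,k-1$ are bounded by $C$ on a set of Gaussian measure at least $1/2$. Within distance $u$ of this set, Taylor's formula gives $|\tilde g|\le(u+C)^k/\sqrt{k!}$. By the Gaussian isoperimetric inequality, this bound fails with probability at most $e^{-u^2/2}$.

The radius $|Y|$ is independent of the direction of $Y$, and $\PP(|Y|^k\ge b)\ge1/3$ for large $d$. Therefore
\[
\nu\bigl\{|g|>(u+C)^k/\sqrt{k!}\bigr\}\le3e^{-u^2/2}.
\]
Take $u=\sqrt{2\log M}+u'$ with $u'\ge0$. Under the law of $x$, the same event has probability at most $3e^{-u'^2/2}$. Minkowski's inequality in $L^{2k}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
i) Write $N=N_k$. Draw the coordinates of $f$ in an orthonormal basis of $H_k$ independently, with density $\sqrt N\cos^2(\pi\sqrt Nu/2)$ on $|u|\le N^{-1/2}$. Then $\norm f\le1$, and the Fisher information of this prior has trace $\pi^2N^2$.

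Let $\varphi$ be the $N(0,\sigma^2)$ density. Given $f$, the private randomness and the past, the observation $O_t=(i,r)$ has density
\[
p_t(i,r)=\int_{\text{cell }i}\varphi\bigl(r-f(x)+w_t(x)\bigr)\,d\nu(x).
\]
On cells of positive measure this is positive and smooth in $f$. The scores $\Sigma_t=\nabla_f\log p_t(O_t)$ are martingale differences. The multivariate van Trees inequality \cite{gill} therefore gives
\begin{equation}\label{eq:vt}
\E\norm{\hat f-f}^2\ge\frac{N^2}{\sum_{t\le T}\E\norm{\Sigma_t}^2+\pi^2N^2}.
\end{equation}

Let $\mathcal G$ be generated by $f$, the private randomness and $O_1,\dots,O_t$. Differentiation gives $\ip{\Sigma_t}g=\sigma^{-2}\E[\xi_tg(x_t)\mid\mathcal G]$ for $g\in H_k$. Given $\mathcal G$, the point $x_t$ has density at most $M=\varphi(0)/p_t(O_t)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:tail},
\[
\E\norm{\Sigma_t}^2\le\frac1{k!\,\sigma^4}\,\E\Bigl[\xi_t^2\bigl(\sqrt{2\log M}+C\bigr)^{2k}\Bigr].
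\]
The residual $r$ has bounded second moment. So for $u\ge1$,
\[
\PP(M>nu)\le\PP(|r|>\sqrt u)+2n\sqrt u\cdot\frac{\varphi(0)}{nu}\le\frac C{\sqrt u}.
\]
Thus $(\log M-\log n)_+$ has bounded moments of every order. It follows that
\[
\E\norm{\Sigma_t}^2\le(1+o(1))\frac{(2\log n)^k}{k!\,\sigma^2}=(1+o(1))\frac{N^2h}{\sigma^2}.
\]
Substituting into \eqref{eq:vt} and using $Th\to s$ proves i).

ii) For fixed core points, the update depends only on the cell index and the residual. Since $f_{>k}=0$, the event in Lemma~\ref{lem:good} does not depend on $f$, and Theorem~\ref{thm:curve} holds uniformly over the unit ball of $H_k$. The bound on $\overline W$ in its proof gives $\max_{t\le T}\E\norm{w_t}^2=O(1)$.

With $\beta=0$, the recursions \eqref{eq:rec} give $e_{t+1}=e_t-2\theta_the_t+\theta_t^2h(e_t+\sigma^2)+O(h^2)$ and $e_1\le1$. Hence $e_T\le r(s)+o(1)$, where
\[
r'(s)=-\frac{2r(s)}{1+s}+\frac{r(s)+\sigma^2}{(1+s)^2},\qquad r(0)=1 .
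\]
The function $\tilde r(s)=(1+s)^2r(s)$ satisfies $\tilde r'=\sigma^2+\tilde r/(1+s)^2$. Gr\"onwall's inequality gives $\tilde r(s)\le e(1+\sigma^2s)$. Substituting this back gives $\tilde r(s)=\sigma^2s+O(\log(2+s))$. Therefore $r(s)\sim\sigma^2/s$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{barnes} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 21, 2020.

\bibitem{beckner} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA}, 89, 1992.

\bibitem{borell} C.~Borell. Tail probabilities in Gauss space. In \emph{Vector Space Measures and Applications I}, Springer, 1978.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{qklms} B.~Chen, S.~Zhao, P.~Zhu and J.~C. Pr\'incipe. Quantized kernel least mean square algorithm. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 23, 2012.

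\bibitem{forgetron} O.~Dekel, S.~Shalev-Shwartz and Y.~Singer. The Forgetron: a kernel-based Perceptron on a fixed budget. In \emph{NIPS}, 2005.

\bibitem{vqsgd} V.~Gandikota, D.~Kane, R.~K. Maity and A.~Mazumdar. vqSGD: vector quantized stochastic gradient descent. In \emph{AISTATS}, 2021.

\bibitem{gmmm} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.

\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{pkawv} R.~J\'ez\'equel, P.~Gaillard and A.~Rudi. Efficient online learning with kernels for adversarial large scale problems. arXiv:1902.09917, 2019.

\bibitem{kamath} P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

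\bibitem{konda} V.~R. Konda and J.~N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14, 2004.

\bibitem{avm} T.~Le, T.~D. Nguyen, V.~Nguyen and D.~Phung. Approximation vector machines for large-scale online learning. \emph{JMLR}, 18, 2017. arXiv:1604.06518.

\bibitem{dostovoq} L.~Leconte, A.~Dieuleveut, E.~Oyallon, E.~Moulines and G.~Pag\`es. DoStoVoQ: doubly stochastic Voronoi vector quantization SGD for federated learning. Preprint, 2021.

\bibitem{liliao} J.~Li and S.~Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

\bibitem{mmm} S.~Mei, T.~Misiakiewicz and A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.

\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

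\bibitem{projectron} F.~Orabona, J.~Keshet and B.~Caputo. Bounded kernel-based online learning. \emph{JMLR}, 10, 2009.

\bibitem{sayed} A.~H. Sayed. \emph{Adaptive Filters}. Wiley, 2008.

\bibitem{sethares} W.~A. Sethares. Adaptive algorithms with nonlinear data and error functions. \emph{IEEE Trans. Signal Process.}, 40, 1992.

\bibitem{tikhomirov} K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018.

\bibitem{bsgd} Z.~Wang, K.~Crammer and S.~Vucetic. Breaking the curse of kernelization: budgeted stochastic gradient descent for large-scale SVM training. \emph{JMLR}, 13, 2012.

\end{thebibliography}

\end{document}
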